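# Learning Self-Optimized Gene Networks via the Hidden Sparsity of the Resilience Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional prior framework of Zhang, Liu, Wai and So models a gene regulatory network as a maximizer of resilience under a weight budget and a Frobenius penalty. This paper asks how many of the $N$ genes in such a network regulate anything, and how many experiments are needed to learn it. We show that the loss of resilience is bounded below by an explicit concave penalty on the out-degrees, and that the bound is asymptotically attained. For Hill coefficient $2$ the penalty is of $\ell_{1/3}$ type, and every self-optimized network has $(c+o(1))N^{2/5}$ regulators for an explicit $c$. We find the exponent for every Hill coefficient above $1$. It changes form at the golden ratio, below which the core is outnumbered by a second layer of regulators. Finally, we determine up to constants the minimax error of learning a nearly optimal network from $M$ linear experiments, for both fixed and adaptive designs. This yields a consistency guarantee for the functional prior estimator with $M\ll N$.

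## I. Introduction

Inferring a gene regulatory network from fewer experiments than genes requires prior information. The work [1] proposed to derive it from the function of the network. Under its formation model, a cell chooses its topology to maximize a resilience score, which is evaluated at a stationary state of Michaelis–Menten dynamics. Using this score as a regularizer improved the reconstructions on the DREAM benchmarks.

Little is known about the networks that this hypothesis describes. The work [1] replaced the score by the surrogate $\mathbf 1^\top S^2\mathbf 1$, related to the effective coupling of [2], and showed that the surrogate is maximized by one bidirected edge. That graph has resilience at most $2$, whereas we will see that resilience of order $N$ is attainable. Consistency of the estimator was left open in [1].

The closest structural results concern other models. The work [3] found a segregated regulatory core in Boolean networks selected for robustness to noise, by numerically minimizing a free energy. The work [4] found a core–periphery optimum for percolation. On the learning side, the works [5], [6] postulated penalties that favor hubs, and the work [7] bounded the number of linear measurements needed to learn sparse graphs. In the setting of [1], neither hubs nor sparsity are assumed, and the Frobenius penalty favors spreading the weight.

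This paper analyzes the resilience prior directly. Its contributions are as follows.

- We reduce the prior to a separable concave penalty on the out-degrees (Theorem 1). For large degrees this is a group bridge penalty [8] with exponent $1/(\nu+1)$, where $\nu$ is the Hill coefficient.
- We count the regulators of every self-optimized network (Theorem 2). Their number is of order $N^{\nu/(2\nu+1)}$ if $\nu\ge(1+\sqrt5)/2$, and of order $N^{(\nu+1)^2/(2\nu+1)^2}$ for smaller $\nu>1$.
- We give matching upper and lower bounds for learning networks whose resilience is within $\varepsilon N$ of the maximum (Theorem 3). For $\nu=2$, the number of adaptive experiments needed is of order $\varepsilon^{3/2}N$. We also bound the error of the estimator of [1] (Proposition 1).

The last part relies on the Gelfand widths of $\ell_p$ balls [9] and on standard compressive sensing results [10].

**Notation.** We write $\|S\|_1=\sum_{i,j}|S_{ij}|$, and $\mathbf 1_G$ for the indicator vector of a set $G$. Scalar functions act entrywise on vectors. Positive constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the parameters fixed in H1 below. The symbol $o(\cdot)$ refers to $N\to\infty$.

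## II. Preliminaries

This section recalls the model of [1]. A network is an element of
$$\mathcal S_{\sf nd}=\{S\in\mathbb R^{N\times N}:\ S\ge0,\ \operatorname{diag}(S)=0,\ \|S\|_1=a\},$$
where $S_{ij}$ is the influence of gene $j$ on gene $i$. The weighted out-degrees and in-degrees are $w_j=\sum_iS_{ij}$ and $r_i=\sum_jS_{ij}$.

**Formation Model.** A vector $y\ge0$ of expression levels is a *stationary state* if
$$y=Sh(y),\qquad h(u)=\frac{u^\nu}{1+u^\nu}.$$
The work [1] takes $\nu=2$. We put $g=1-h$ and $p=1/(\nu+1)$. With $\psi(u)=\tanh(\sigma u/2)$, the resilience and the merit function are
$$\mathsf{Res}(S)=\max_{y=Sh(y)}\sum_i\psi(y_i),\qquad \mathcal R(S)=-\mathsf{Res}(S)+\frac\beta2\|S\|_F^2 .$$

**Generation Model.** The data are matrices $X,P\in\mathbb R^{N\times M}$ with $SX\approx-P$, one column per experiment. Up to an additive constant and a rescaling of parameters, the estimator of [1] solves
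$$\min_{S\in\mathcal S_{\sf nd}}\ \Phi(S):=\|SX+P\|_F^2+\lambda\mathcal R(S).\tag{GL-GENE}$$

The following assumption holds throughout.

**H1.** *The parameters $\nu>1$, $\sigma>0$, $\beta>0$ and the mean degree $\alpha=a/N>0$ are fixed, and $N$ is sufficiently large.*

## III. Problem Formulation

A network is *self-optimized* if it minimizes $\mathcal R$ over $\mathcal S_{\sf nd}$. Minimizers exist because the pairs $(S,y)$ with $S\in\mathcal S_{\sf nd}$ and $y=Sh(y)$ form a compact set. Gene $j$ is a *regulator* if $w_j>0$. Our first problem is to count the regulators of a self-optimized network.

Every stationary state has $\sum_iy_i\le a$, so concavity of $\psi$ gives $\mathsf{Res}(S)\le N\psi(\alpha)$. We define the *resilience deficit* and the class of nearly optimal networks by
$$\Delta(S)=N\psi(\alpha)-\mathsf{Res}(S),\qquad \mathcal C_\varepsilon=\{S\in\mathcal S_{\sf nd}:\Delta(S)\le\varepsilon N\}.$$
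Note that $\mathcal C_1=\mathcal S_{\sf nd}$.

In our second problem, a deterministic learner selects $M$ signals $x\in\mathbb R^N$, observes $Sx$ for each, and returns a matrix $\hat S$. We seek the smallest achievable value of
$$\sup_{S\in\mathcal C_\varepsilon}\|\hat S-S\|_1/a .$$
It is denoted by $\mathcal E_{\sf fix}$ when the signals are fixed in advance. It is denoted by $\mathcal E_{\sf ad}$ when the learner is told all stationary states of $S$ and selects the signals adaptively.

## IV. Structure of Self-Optimized Networks

### A. The Resilience Prior as a Degree Penalty

Let $\mu=\psi'(\alpha)$ and $B(u)=\psi(\alpha)+\mu(u-\alpha)-\psi(u)$. For $u\ge0$,
$$B(u)\asymp\min\{(u-\alpha)^2,|u-\alpha|\},\qquad B(u)=\mu u+O(1).\tag{1}$$
We call $(S,y)$ a *trial pair* if $S\ge0$, $\operatorname{diag}(S)=0$ and $0\le y\le Sh(y)$. Its total weight $\|S\|_1$ need not equal $a$.

**Lemma 1.** *If $(S,y)$ is a trial pair with $\|S\|_1=a-t$, then*
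$$N\psi(\alpha)-\sum_j\psi(y_j)\ \ge\ \mu t+\sum_j\big[B(y_j)+\mu w_jg(y_j)\big],\tag{2}$$
*with equality if $y$ is stationary. If $t=0$, then also $\mathsf{Res}(S)\ge\sum_j\psi(y_j)$.*

*Proof.* The left side of (2) equals $\sum_jB(y_j)+\mu(a-\sum_jy_j)$. Summing $y\le Sh(y)$ gives $\sum_jy_j\le a-t-\sum_jw_jg(y_j)$, with equality for stationary $y$. For the last claim, the iteration $y\leftarrow Sh(y)$ increases to a stationary state. ∎

Thus each gene pays for departing from the level $\alpha$, and for the part of its output that is lost because it is not saturated. Minimizing over its level gives the penalty
$$\phi(w)=\min_{u\ge0}\big\{B(u)+\mu w\,g(u)\big\}.$$

**Theorem 1.** *The function $\phi$ is concave and nondecreasing, and $\phi(w)\asymp\min\{w,w^p\}$. As $w\to\infty$,*
$$\phi(w)\sim\mu(1+1/\nu)(\nu w)^p.\tag{3}$$
*For an out-degree sequence $(w_j)$, write $\Omega=\sum_j\phi(w_j)$.*

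*(a) Every $S\in\mathcal S_{\sf nd}$ satisfies $\Delta(S)\ge\Omega$.*

*(b) Every sequence with $0\le w_j\le a/2$ and $\sum_jw_j=a$ is the out-degree sequence of some $S\in\mathcal S_{\sf nd}$ with $\Delta(S)\le\Omega+C\Omega^2/N$.*

The proof is in Appendix A. In particular, (a) is asymptotically sharp for the sequences in (b) whenever $\Omega=o(N)$.

Subadditivity of $\phi$ and the sequence $(a/2,a/2,0,\dots,0)$ give $\min\Delta\asymp N^p$. Hence, for $\varepsilon N\gg N^p$, membership in $\mathcal C_\varepsilon$ means being within $(1+o(1))\varepsilon N$ of the maximal resilience.

### B. The Number of Regulators

The penalty $\Omega$ concentrates the out-degrees, while the Frobenius term spreads them. They balance at $K$ hubs of out-degree $W$ and level $Y$, where
$$Y=\Big(\frac{2\nu^2\mu N}{\beta}\Big)^{1/(2\nu+1)},\qquad W=\frac{Y^{\nu+1}}\nu,\qquad K=\frac aW .$$

**Theorem 2.** *Let $S$ be self-optimized, and let $m$ be its number of regulators.*

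*(a) We have $\Delta(S)+\frac\beta2\|S\|_F^2=(1+o(1))(2+1/\nu)\mu KY$.*

*(b) There is a set $G$ of $(1+o(1))K$ genes such that $\big\|S-\frac{\alpha}{|G|}\mathbf 1\mathbf 1_G^\top\big\|_1=o(a)$.*

*(c) With $\nu_\star=(1+\sqrt5)/2$,*
$$m=(1+o(1))K\quad\text{if }\nu>\nu_\star,\qquad\qquad m\asymp N^{(\nu+1)^2/(2\nu+1)^2}\quad\text{if }1<\nu\le\nu_\star .$$

In the model of [1], where $\nu=2$, the number of nonzero columns of $S$ is therefore
$$m=(1+o(1))\,2^{-4/5}\alpha\,(\beta/\mu)^{3/5}N^{2/5}.$$

*Proof sketch.* Parts (a) and (b) follow from Theorem 1 and a matching construction. Part (c) depends on a lower-order effect. The hubs need large inputs, and spreading these inputs reduces their Frobenius cost. Supplying them from $L$ further genes of level $Z$ costs about
$$KY^2/L+LZ+KYZ^{-\nu}.$$
This is smallest at $Z\asymp K^{1/(2\nu+1)}$ and $L\asymp YZ^\nu$, and then $L\gg K$ exactly when $\nu^2<\nu+1$. The full proof in Appendix B uses local modifications of an arbitrary minimizer. ∎

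For $\nu<\nu_\star$, almost all the weight leaves the core $G$, yet almost all regulators lie outside it. The growth exponent of $m$ is smallest at $\nu=\nu_\star$.

## V. Number of Experiments

This section solves the learning problem. Let $\ell=\log(eN/M)$. For a sufficiently large constant $C_0\ge1$, we consider the range
$$C_0N^{p-1}\le\varepsilon\le1,\qquad 1\le M\le N/5.\tag{4}$$
Up to the value of $C_0$, the lower limit on $\varepsilon$ is needed for $\mathcal C_\varepsilon$ to be nonempty.

**Theorem 3.** *Under (4),*
$$\mathcal E_{\sf fix}\asymp\min\Big\{1,\ \varepsilon+\varepsilon^{\nu+1}\Big(\frac{N\ell}M\Big)^{\nu}\Big\},\qquad 
\mathcal E_{\sf ad}\asymp\min\Big\{1,\ \varepsilon+\varepsilon^{\nu+1}\Big(\frac NM\Big)^{\nu}\Big\}.$$
*The second rate is attained by probing the $M$ most highly expressed genes, one per experiment.*

Consider a small fixed target error and a sufficiently small $\varepsilon$. Then order $\varepsilon^{1+1/\nu}N$ adaptive experiments are necessary and sufficient, and a fixed design costs a further factor $\log(1/\varepsilon)$. Without the hypothesis, that is, for $\varepsilon=1$, even $N/5$ experiments leave a constant error.

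The upper bound for fixed designs is a special case of the following guarantee for (GL-GENE).

**Proposition 1.** *Assume (4), and let $X$ have independent standard Gaussian entries. With probability at least $1-2e^{-cM}$, the following holds for all $S\in\mathcal C_\varepsilon$, all $\Xi\in\mathbb R^{N\times M}$ and all $\lambda\ge0$. If $P=-SX+\Xi$, then every $\hat S\in\mathcal S_{\sf nd}$ with $\Phi(\hat S)\le\Phi(S)$ satisfies*
$$\frac{\|\hat S-S\|_1}a\ \lesssim\ \varepsilon+\varepsilon^{\nu+1}\Big(\frac{N\ell}M\Big)^\nu+\frac{\|\Xi\|_F+\sqrt{\lambda\Gamma}}{\sqrt N},\qquad \Gamma:=\mathcal R(S)-\min_{\mathcal S_{\sf nd}}\mathcal R .$$

Both results are proved in Appendix C.

Theorem 2(a) gives $\Delta(S)\le\Gamma+O(KY)$. Suppose that $\lambda$ is fixed, $\|\Xi\|_F^2=o(N)$ and $\Gamma=o(N)$. Then the global minimizers of (GL-GENE) have vanishing relative error for some $M=o(N)$. If $\nu=2$ and $\Gamma=O(N^{3/5})$, it suffices that $M\gg N^{2/5}\log N$.

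**Remark 1.** Proposition 1 allows $\lambda=0$, in which case (GL-GENE) is a convex quadratic program. The optimal noiseless rate for fixed designs thus comes from the self-optimization hypothesis and the constraint set, without any need for the regularizer. This is an instance of the known regularizing effect of nonnegativity [11]. The regularizer may still help on particular networks or with noisy data.

**Remark 2.** The upper bounds treat $X$ as the design. They do not cover experiments in which only $P$ is controlled. In addition, our constants deteriorate when $\sigma\alpha$ is large, since $\mu$ is then small.

## VI. Conclusions

The resilience prior enforces a concave penalty on the out-degrees, with an exponent set by the Hill coefficient. This determines the core of a self-optimized network and the number of experiments needed to learn a nearly optimal one. Below the golden ratio, a lower-order effect produces a second layer of regulators that is larger than the core. The leading constant of $m$ for $\nu\le\nu_\star$ and the minimax rate under noise remain open.

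## Appendix A: Proof of Theorem 1

As a minimum of nondecreasing affine functions, $\phi$ is concave and nondecreasing. Also $\phi(0)=0$, $\phi(1)>0$ and $\phi(w)\le\mu w$, so $\phi(w)\asymp w$ on $[0,1]$.

The choice $u=(\nu w)^p$ gives the upper bound in (3). This forces the minimizer to tend to infinity with $w$. By (1), $\phi(w)\sim\mu\min_{u>0}(u+wu^{-\nu})$, which is (3). Part (a) follows from Lemma 1.

For (b), we may assume $\Omega\le cN$ with $c$ small. Otherwise any network with the given out-degrees works, because $\Delta\le N$.

Let $u_j$ attain $\phi(w_j)$. Then $u_j\ge\alpha$, since $B$ and $g$ both decrease on $[0,\alpha]$. We claim that
$$u_j-\alpha\lesssim\phi(w_j).\tag{5}$$
If $u_j\ge\alpha+1$, this follows from (1). Otherwise, comparison with $u=\alpha$ gives
$$(u_j-\alpha)^2\lesssim B(u_j)\le\mu w_j\big(g(\alpha)-g(u_j)\big)\lesssim w_j(u_j-\alpha),$$
and (5) follows from $\phi(w_j)\ge\mu w_jg(\alpha+1)$.

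Consider the continuous function
$$\theta\mapsto\sum_j\big[\theta u_j-w_jh(\theta u_j)\big]=\theta\sum_ju_j-a+\sum_jw_jg(\theta u_j).$$
It is nonnegative at $\theta=1$. On $[1/2,1]$ it is at most $-(1-\theta)a+C\Omega$, by (5) and $g(\theta u)\le\theta^{-\nu}g(u)$. It therefore has a zero $\theta\in[3/4,1]$ with $1-\theta\lesssim\Omega/N$. Put $y=\theta u$.

We seek a nonnegative matrix $Q$ with zero diagonal, row sums $y_i$ and column sums $w_jh(y_j)$. The two totals agree. By the max-flow min-cut theorem, $Q$ exists if $y_j+w_jh(y_j)\le\sum_iy_i$ for every $j$. This holds because
$$y_j+w_jh(y_j)\le\alpha+C\Omega+a/2\le3a/4\le\sum_iy_i.$$

The network $S_{ij}=Q_{ij}/h(y_j)$ has the given out-degrees and the stationary state $y$. If $y_j\ge\alpha$, then $B(y_j)\le B(u_j)$. Otherwise $y_j\in[\theta\alpha,\alpha]$ and $B(y_j)\lesssim(1-\theta)^2$. Lemma 1 now gives
$$\Delta(S)\le\theta^{-\nu}\Omega+CN(1-\theta)^2\le\Omega+C\Omega^2/N.\qquad∎$$

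## Appendix B: Proof of Theorem 2

Put $Z=K^{1/(2\nu+1)}$ and $L=\lceil YZ^\nu\rceil$. The definitions give
$$K\asymp Y^\nu,\quad W\asymp KY,\quad N\asymp K^2Y,\quad \frac{\beta W^2}{2N}=\mu Y,\quad LZ\asymp \frac{KY}{Z^{\nu}}\asymp\frac{KY^2}L .\tag{6}$$
For a trial pair, let
$$F(S',y')=N\psi(\alpha)-\sum_i\psi(y_i')+\frac\beta2\|S'\|_F^2 .$$
Let $y$ attain $\mathsf{Res}(S)$. By Lemma 1, $F^\star:=F(S,y)$ is the minimum of $F$ over trial pairs of total weight $a$.

### A. Proof of Parts (a) and (b)

**Upper bound.** Take $k=\lceil K\rceil$ hubs. Give each hub in-degree $Y/h(Y)$, spread evenly over the other hubs. Spread the remaining weight evenly over all edges from hubs to non-hubs.

This network has a stationary state with level $Y$ on the hubs and level $\alpha+O(1/K)$ elsewhere. By Lemma 1, its deficit is at most
$$k\big[B(Y)+\mu(a/k)g(Y)\big]+O(N/K^2)=(1+o(1))(1+1/\nu)\mu KY.$$
Its Frobenius term is $(1+o(1))\beta N\alpha^2/(2K)+O(Y^2)=(1+o(1))\mu KY$, where we use $\nu>1$. Hence
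$$F^\star\le(1+o(1))(2+1/\nu)\mu KY.\tag{7}$$

**Lower bound.** Put
$$x_j=\frac{w_j}W,\qquad e_j=B(y_j)+\mu w_jg(y_j)-\phi(w_j)\ge0,\qquad f_N(x)=\frac{\phi(Wx)}{\mu Yx}+x .$$
Then $\sum_jx_j=K$, and the equality case of Lemma 1 gives
$$F^\star=\sum_je_j+\mu Y\sum_{j:\,x_j>0}x_jf_N(x_j)+\frac\beta2\Big\|S-\frac{\mathbf 1w^\top}N\Big\|_F^2.\tag{8}$$

By (3), $f_N$ converges locally uniformly on $(0,\infty)$ to $f(x)=(1+1/\nu)x^{p-1}+x$. This limit has the unique minimum $f(1)=2+1/\nu$, and $f(0+)=\infty$. Moreover, $f_N(x)-x$ is nonnegative and nonincreasing, by concavity of $\phi$. It follows that $\inf f_N\to f(1)$, and that $\liminf_N\inf_{|x-1|>\eta}f_N(x)>f(1)$ for each $\eta>0$.

Comparing (7) with (8) proves (a). It also gives a sequence $\eta_N\to0$ such that, with $G=\{j:|x_j-1|\le\eta_N\}$,
$$\sum_{j\notin G}x_j=o(K),\qquad\sum_je_j=o(KY),\qquad\Big\|S-\frac{\mathbf 1w^\top}N\Big\|_F^2=o(KY).\tag{9}$$
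Thus $|G|=(1+o(1))K$, and the columns outside $G$ have total weight $o(a)$. On the columns in $G$, Cauchy–Schwarz bounds the $\ell_1$ norm of $S-\mathbf 1w^\top/N$ by $\sqrt{N|G|}\cdot o(\sqrt{KY})=o(a)$. Since $w_j=(1+o(1))a/|G|$ on $G$, part (b) follows.

### B. The Price of Weight

The next lemma lets us compare $(S,y)$ with trial pairs that do not meet the budget exactly.

**Lemma 2.** *Let $(S',y')$ be a trial pair with $\big|\|S'\|_1-a\big|\le N/\log N$. If $\|S'\|_1\le a-t_1+t_2$ with $t_1,t_2\ge0$, then*
$$\mu t_1/2\le2\mu t_2+F(S',y')-F^\star.$$

*Proof.* Write $\|S'\|_1=a-t$ and $F'=F(S',y')$. Since $t\ge t_1-t_2$, it suffices to show $F'-F^\star\ge\mu t-\mu|t|/2$. We may thus assume $F'-\mu t\le F^\star$. By (2) and (7), the quantities $\sum_jB(y_j')$, $\Lambda:=\sum_jw_j'g(y_j')$ and $\|S'\|_F^2$ are then all $O(KY)=o(N)$.

For $\theta\in[1/2,2]$, define
$$S^\theta=\theta S'\operatorname{Diag}\big(h(y')+\theta^{-\nu}g(y')\big).$$
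The identity
$$\big(h(u)+\theta^{-\nu}g(u)\big)h(\theta u)=h(u)\tag{10}$$
shows that $(S^\theta,\theta y')$ is a trial pair. Its total weight is $\theta(a-t)+(\theta^{1-\nu}-\theta)\Lambda$, whose derivative is $(1+o(1))a$. The weight therefore equals $a$ at some $\theta_0=1+(1+o(1))t/a$.

By (1), all but $o(N)$ of the $y_j'$ equal $\alpha+o(1)$. Also $u\psi'(\theta u)$ is bounded. Hence, for $\theta$ between $1$ and $\theta_0$,
$$\frac{d}{d\theta}F(S^\theta,\theta y')=-\sum_jy_j'\psi'(\theta y_j')+O(\|S'\|_F^2)=-(1+o(1))\mu a .$$
Integrating gives $F^\star\le F'-(1+o(1))\mu t$, uniformly over the pairs considered. ∎

### C. Proof of Part (c)

By (2) and (7),
$$\sum_iB(y_i)+\sum_jw_jg(y_j)+\|S\|_F^2\lesssim KY.\tag{11}$$
In particular $\sum_{j\in G}g(y_j)\lesssim1$. So there are a constant $C_1$ and a set $H\subseteq G$ with $|H|\ge K/3$ and $g(y_k)\le C_1/K$ for $k\in H$. These genes have $y_k\gtrsim Y$.

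Also $r_i\le y_i+\sum_jw_jg(y_j)\lesssim KY$ for every $i$. Each modification below changes the total weight by $O(KY)$, so Lemma 2 applies. Entries and levels that are not mentioned stay unchanged.

**Step 1: A bound on the entries.** Let $S_{ij}>0$. Remove a small weight $\delta$ from $(i,j)$. Spread the weight $\delta h(y_j)/(1-C_1/K)$ evenly over the entries $(i,k)$ with $k\in H\setminus\{i,j\}$.

The input of gene $i$ does not decrease, so this gives a trial pair. We may take $t_1=\delta g(y_j)$ and $t_2=2C_1\delta/K$. Since $\sum_{k\in H}S_{ik}\le2y_i$, the squared Frobenius norm increases by at most $-2\delta S_{ij}+C\delta y_i/K+O(\delta^2)$. Letting $\delta\to0$ in Lemma 2 yields
$$g(y_j)+S_{ij}\lesssim(1+y_i)/K\qquad\text{whenever }S_{ij}>0.\tag{12}$$
Summing over $i$ gives $w_j\lesssim N/K\asymp W$ for all $j$.

**Step 2: A bound on the levels.** Let $i$ have the largest level, so that $y_i\gtrsim Y$, and put $\xi=(2/y_i)^\nu\le1$. Halve row $i$ and the level $y_i$, and multiply column $i$ by $1+\xi$. This gives a trial pair because $(1+\xi)h(y_i/2)=1$.

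The value of $F$ increases by at most $1+\frac32\beta\xi\|S\|_F^2$. Lemma 2 with $t_1=y_i/2$ and $t_2=\xi w_i$ gives $y_i\lesssim1+Wy_i^{-\nu}$. Therefore
$$\max_iy_i\lesssim Y.\tag{13}$$
By (12), every regulator $j$ has $g(y_j)\lesssim Y/K=o(1)$. Hence the levels of the regulators tend to infinity uniformly, and $r_i\le2y_i$ for all $i$.

**Step 3: We have $m\gtrsim L$.** At least $N/2$ genes have level at most $2\alpha$, and none of them is a regulator. Choose a set $D$ of $L$ such genes. Raise each to level $Z$, and replace its row by the weight $Z/h(Z)$ spread evenly over the other members of $D$. Replace each row $i\in H$ by the weight $y_i/h(Z)$ spread evenly over $D$.

This gives a trial pair in which no level has decreased. By (6) and (13), the total weight increases by at most $2LZ+Z^{-\nu}\sum_{i\in H}y_i\lesssim LZ$.

A row $i\in H$ had at most $m$ nonzero entries, so its squared norm was at least $y_i^2/m$. It is now at most $4y_i^2/L$. The new rows in $D$ contribute $O(Z^2)=O(LZ)$ in total. Lemma 2 gives
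$$\Big(\frac1m-\frac4L\Big)\sum_{i\in H}y_i^2\lesssim LZ\asymp \frac{KY^2}L .$$
Since $\sum_{i\in H}y_i^2\gtrsim KY^2$, we obtain $m\gtrsim L$.

**Step 4: Either $m=(1+o(1))K$ or $m\lesssim L$.** By (12), there is a constant $A$ such that $g(y_j)>A/K$ and $S_{ij}>0$ together imply $y_i\ge\alpha+1$. From now on, let $j$ be a regulator of least level.

*Case 1: $g(y_j)\le A/K$.* Every regulator $k$ then has $y_k\gtrsim Y$, so $B(y_k)\ge cY$. By (3), there is a constant $x_0>0$ with $\phi(x_0W)\le cY/2$. Each regulator with $x_k\le x_0$ has $e_k\ge cY/2$, so there are $o(K)$ of them by (9). Again by (9), only $o(K)$ genes outside $G$ have $x_k>x_0$. Thus $m=(1+o(1))K$.

*Case 2: $g(y_j)>A/K$.* We use three modifications.

First, for $S_{ij}>0$, move a weight $\delta\le S_{ij}$ from $(i,j)$ evenly to the entries $(i,k)$, where $k$ ranges over the regulators other than $i$ and $j$. By the choice of $j$, this gives a trial pair of total weight $a$. The squared norm increases by at most
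$$-2\delta S_{ij}+\delta^2+3\delta r_i/(m-2).\tag{14}$$
Optimality for small $\delta$ gives $S_{ij}\lesssim y_i/m$. Every target $i$ of $j$ has $y_i\ge\alpha+1$, so $y_i\lesssim B(y_i)$. Summing and using (11),
$$w_j\lesssim KY/m.\tag{15}$$

Second, make the same move with $\delta=S_{ij}$ for all targets of $j$. By (13) and (14), the squared norm increases by $O(w_jY/m)$. Column $j$ is now empty, so we may delete row $j$ and set the level of $j$ to zero. The deletion frees weight at least $y_j$ and lowers $\sum_i\psi(y_i)$ by at most $1$. Lemma 2 gives $y_j\lesssim1+w_jY/m$. Since $y_j\to\infty$,
$$y_j\lesssim w_jY/m.\tag{16}$$

Third, start again from $(S,y)$. Double the level of $j$, and add the weight $2y_j$ to row $j$, spread evenly over $H\setminus\{j\}$. Multiply column $j$ by $h(y_j)/h(2y_j)$, which is at most $1-g(y_j)/2$ by (10). This gives a trial pair, and the squared norm increases by $O(y_j^2/K)=O(y_j)$. Lemma 2 with $t_1=w_jg(y_j)/2$ and $t_2=2y_j$ gives
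$$w_j\lesssim y_j^{\nu+1}.\tag{17}$$

Inequalities (16) and (17) imply $(m/Y)^{\nu+1}\lesssim w_j^\nu$. With (15), this becomes $(m/Y)^{2\nu+1}\lesssim K^\nu$, that is, $m\lesssim L$.

**Conclusion.** We have
$$L\asymp N^{(\nu+1)^2/(2\nu+1)^2},\qquad L/K\asymp Y^{(1+\nu-\nu^2)/(2\nu+1)}.$$
If $\nu>\nu_\star$, then $L=o(K)$, and $m\ge|G|$ excludes the second alternative of Step 4. If $\nu\le\nu_\star$, then $K\lesssim L$, and Steps 3 and 4 give $m\asymp L$. ∎

## Appendix C: Proofs of Theorem 3 and Proposition 1

We use two published results.

**Fact 1** ([10, Theorems 6.13 and 9.2]). *There are absolute constants $c,C,\tau>0$ and $\rho\in(0,1)$ with the following property. Let $X\in\mathbb R^{N\times M}$ be standard Gaussian and $M\ge Cs\log(eN/s)$. With probability at least $1-2e^{-cM}$,*
$$\|v_T\|_1\le\rho\|v_{T^c}\|_1+\tau\sqrt{s/M}\,\|X^\top v\|_2\qquad\text{for all }v\in\mathbb R^N\text{ and }|T|\le s.$$

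**Fact 2** ([9, Theorem 1.1]). *Let $0<p<1$ and $1\le k<n$. Every subspace of $\mathbb R^n$ of codimension at most $k$ contains a vector $z$ with*
$$\|z\|_p=1,\qquad\|z\|_1\ge c_p\min\{1,\log(en/k)/k\}^{1/p-1}.$$

In our setting $1/p-1=\nu$. Note also that (4) implies
$$\varepsilon^{\nu+1}N^\nu\ge1.\tag{18}$$

### A. Upper Bounds

Let $S\in\mathcal C_\varepsilon$, let $y$ attain $\mathsf{Res}(S)$, and let $T$ index the $s\ge1$ largest levels. Lemma 1 gives $\sum_jB(y_j)\le\varepsilon N$ and $\sum_jw_jg(y_j)\le\varepsilon N/\mu$. The first bound and (1) give $y_j\lesssim1+\varepsilon N/s$ for $j\notin T$. The second then gives
$$\omega:=\sum_{j\notin T}w_j\lesssim\varepsilon N\big(1+(\varepsilon N/s)^\nu\big).\tag{19}$$
Take $s=M$, observe the columns in $T$, and estimate the others by zero. The error is $\omega\le a$, which proves the upper bound on $\mathcal E_{\sf ad}$.

For Proposition 1, take $s=\lfloor c'M/\ell\rfloor$ with $c'$ small enough that Fact 1 applies. If $s=0$, the claim follows from (18) and $\|\hat S-S\|_1\le2a$.

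Otherwise put $E=\hat S-S$, and let $E_T$ denote its columns in $T$. Both networks are nonnegative and have the same total weight, so
$$\|E_{T^c}\|_1\le\|E_T\|_1+2\omega.$$
Applying Fact 1 to each row and summing gives
$$\|E_T\|_1\le\rho\|E_{T^c}\|_1+\tau\sqrt N\|EX\|_F.$$
Hence $\|E\|_1\lesssim\omega+\sqrt N\|EX\|_F$. Finally, $\Phi(\hat S)\le\Phi(S)$ implies $\|\hat SX+P\|_F^2\le\|\Xi\|_F^2+\lambda\Gamma$, so $\|EX\|_F\le2\|\Xi\|_F+\sqrt{\lambda\Gamma}$. With (19), this proves Proposition 1.

Setting $\lambda=0$ and $\Xi=0$ bounds $\mathcal E_{\sf fix}$ whenever $1-2e^{-cM}>0$. The remaining values of $M$ are bounded, and are covered by (18) and $\mathcal E_{\sf fix}\le1$.

### B. A Family of Nearly Optimal Networks

Partition $\{3,\dots,N\}$ into sets $J$ and $I$ with $n=|J|\le N/2$, so that $|I|\ge N/3$. For a small constant $c_1$, let $v\in\mathbb R_+^J$ satisfy
$$\sum_{j\in J}\min\{v_j,v_j^p\}\le c_1\varepsilon N.\tag{20}$$
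Set $u_1=u_2=\alpha+N^p$, set $u_j=\alpha+v_j^p$ for $j\in J$ with $v_j>1$, and set $u_i=\alpha$ for all other genes. With $V=N^p+c_1\varepsilon N$, we have $0\le\sum_iu_i-a\le2V\le a$. Thus $r=au/\sum_iu_i$ satisfies $u/2\le r\le u$.

For $q\in\mathbb R_+^J$ with $Nq\le v$ and $\|q\|_1\le\alpha/2$, define $S(q)\in\mathcal S_{\sf nd}$ as follows.

- Gene $1$ receives the weight $r_1$ from gene $2$.
- Each gene $j\in J\cup\{2\}$ receives the weight $r_j$ from gene $1$.
- Each gene $i\in I$ receives $q_j$ from every $j\in J$, and $r_i-\|q\|_1$ from gene $1$.

**Lemma 3.** *If $c_1$ is small and $C_0$ is large, then $S(q)\in\mathcal C_\varepsilon$.*

*Proof.* Since $r_1=r_2\ge2$, the equation $y_1=r_1h(y_1)$ has a root in $[r_1/2,r_1]$. Setting $y_2=y_1$ determines a stationary state with $y\le u$, and with $y_j\ge u_j/4$ on $J\cup\{1,2\}$. We have $w_j\le v_j$ on $J$ and $w_i=0$ on $I$. Since $1-p\nu=p$,
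$$a-\sum_iy_i=\sum_jw_jg(y_j)\lesssim aN^{-p\nu}+\sum_{j\in J}\min\{v_j,v_j^p\}\lesssim V.$$
As $\psi$ is increasing and Lipschitz,
$$\Delta(S(q))\le\sum_i[\psi(u_i)-\psi(y_i)]\lesssim V\le(C_0^{-1}+c_1)\varepsilon N.\qquad∎$$

Given the signals $X$, let $X_J$ denote the rows in $J$, and define
$$\mathcal N=\{z\in\mathbb R^J:\ \mathbf 1^\top z=0,\ X_J^\top z=0\}.$$
This subspace has codimension at most $M+1$. Suppose that $q-q'\in\mathcal N$, with the same $v$ used for both vectors. Then $S(q)-S(q')=\mathbf 1_I(q-q')^\top$, where $q-q'$ is extended by zeros. Hence $S(q)X=S(q')X$, and any common estimate has relative error $\gtrsim\|q-q'\|_1$ on one of the two networks.

### C. Lower Bounds

**Adaptive designs.** We use the classical extreme point argument for the widths of a cube (see [12]). Let $2(M+1)\le n\le N/2$ and $v=2Nt\mathbf 1$, with $t>0$ chosen below. Run the learner on $S(t\mathbf 1)$, and let $X$ collect its signals. A vertex $z$ of $\mathcal N\cap[-1,1]^J$ has at least $n-M-1\ge n/2$ entries equal to $\pm1$.

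The networks $S(t\mathbf 1)$ and $S(t\mathbf 1\pm tz)$ have the same stationary states. Indeed, the rows in $J$ are identical, so every stationary state is constant on $J$, and $\mathbf 1^\top z=0$. The three networks also agree on every signal in $X$. The learner thus returns the same estimate for all three, and $\mathcal E_{\sf ad}\gtrsim nt$.

For small $c$, both of the following choices satisfy (20) and $nt\le\alpha/2$:
$$n=\lfloor N/2\rfloor,\quad t=\frac{c\varepsilon}N;\qquad\qquad n=2(M+1),\quad t=c\min\Big\{\frac1n,\ \frac1N\Big(\frac{\varepsilon N}n\Big)^{\nu+1}\Big\}.$$
They give $\mathcal E_{\sf ad}\gtrsim\varepsilon$ and $\mathcal E_{\sf ad}\gtrsim\min\{1,\varepsilon^{\nu+1}(N/M)^\nu\}$, as required.

**Fixed designs.** We already have $\mathcal E_{\sf fix}\ge\mathcal E_{\sf ad}\gtrsim\varepsilon$. Fix $X$ and take $n=\lfloor N/2\rfloor$. Under (4), $\log(en/(M+1))\asymp\ell$. Fact 2 therefore gives $z\in\mathcal N$ with $\|z\|_p=1$ and $\|z\|_1\gtrsim\min\{1,\ell/M\}^\nu$. Put
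$$t=c\min\{1/\|z\|_1,\ \varepsilon^{\nu+1}N^\nu\},\qquad v=Nt|z|.$$
Then $\sum_jv_j^p=(Nt)^p\le c^p\varepsilon N$, so (20) holds for small $c$.

Let $q$ and $q'$ be the positive and negative parts of $tz$. Both meet the conditions in the definition of $S(\cdot)$, and $q-q'=tz\in\mathcal N$. Using (18), the worst-case relative error is at least a constant times
$$t\|z\|_1\gtrsim\min\big\{1,\ \varepsilon^{\nu+1}(N\ell/M)^\nu\big\}.$$
This completes the proof of Theorem 3. ∎
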